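# Sharp Variance and Sample Complexity of Spectral Moment Estimation from Finite Sample Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The $n$-th spectral moment of a kernel integral operator can be estimated without bias from a matrix of $P$ sampled inputs and $Q$ sampled features. The existing variance bound for this estimator, due to Chun, Chung and Lee, generally certifies a small relative error only when $P$ and $Q$ are exponential in $n$. We prove a bound that is always stronger, allows noisy entries, and replaces the exponential factor in the sample size by its $n$-th root. The bound is attained by every noise-free rank-one process. It gives three sufficient conditions, on $P$, on $Q$ and on $PQ$, and no estimator can relax any of them by more than an absolute constant. For bounded features with independent noise, we determine the minimax sample size up to absolute constants, jointly in the moment order, accuracy, effective dimension and noise level.

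## 1 INTRODUCTION

A neural recording, or a layer of a random feature network, provides a matrix whose rows and columns are both random samples. The geometry of the representation is described by the spectrum of the kernel integral operator, which depends on the populations behind these samples. This paper asks how many rows and columns are needed to estimate the moments of that spectrum.

Chun, Chung and Lee (2025) introduced an unbiased estimator $\hat m(n)$ of the $n$-th moment $m(n)$, computable in $O(nP^2Q)$ time. Their main theorem bounds its variance by $n^2(1/P+1/Q)$ times the variance of a single product of $2n$ entries. That product is very noisy. For an operator with $d\ge2$ equal nonzero eigenvalues, the theorem certifies relative error $\varepsilon$ only once $P$ and $Q$ are at least of order $n^2d^{2n-2}/\varepsilon^2$.

We show that the same estimator needs far less data. For bounded features with trace of constant order and rank $d$, order $n^2d^{1-1/n}/\varepsilon^2$ rows and columns suffice. This is a case of a general inequality that holds whenever the earlier bound is finite. The earlier proof treats two cycles that share one index as if they shared all their indices. We instead charge a separate factor to each edge that touches the overlap.

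We first set up the model and review earlier work. We then bound the variance from above and below for every process, and show that the resulting sample sizes are optimal. We end with radial basis function (RBF) and linear kernels. Proofs are in the Appendix.

## 2 KERNEL OPERATOR AND CYCLE ESTIMATORS

### 2.1 Measurement model

A *process* generates a $P\times Q$ matrix $\Phi_{i\alpha}=\psi(x_i,w_\alpha,\xi_{i\alpha})$ with square-integrable entries. The inputs $x_i$, features $w_\alpha$ and noise variables $\xi_{i\alpha}$ are three independent i.i.d. families. Angle brackets denote expectation. Put

$$\phi(x,w)=\langle\psi(x,w,\xi)\rangle_\xi,\qquad g(x,w)=\langle\psi(x,w,\xi)^2\rangle_\xi .$$

The process is *noise-free* if $\psi=\phi$. The input and feature kernels are

$$k(x,x')=\langle\phi(x,w)\phi(x',w)\rangle_w,\qquad \tilde k(w,w')=\langle\phi(x,w)\phi(x,w')\rangle_x .$$

Let $T_k$ be the integral operator of $k$, and let $m=m(n)=\operatorname{tr}T_k^n$. Throughout, $n\ge2$, $P,Q\ge n$ and $m>0$.

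For a square-integrable kernel $G$, we write $\|G\|_p$ for the Schatten $p$-norm of its operator. We use two standard facts (Simon, 2005). The cyclic integral of $r\ge2$ such kernels is the trace of the product of their operators. Hölder's inequality gives $|\operatorname{tr}(G_1\cdots G_r)|\le\prod_j\|G_j\|_r$.

### 2.2 Cycle estimators

For distinct rows $i_1,\dots,i_n$ and distinct columns $\alpha_1,\dots,\alpha_n$, the cycle product

$$\prod_{l=1}^n\Phi_{i_l\alpha_l}\Phi_{i_{l+1}\alpha_l},\qquad i_{n+1}=i_1,$$

has mean $m$. Let $h$ be this product for $i_l=\alpha_l=l$. The estimator $\hat m=\hat m(n)$ averages the product over increasing row and column sequences. The estimator $\hat m^*$ averages it over all sequences of distinct indices.

For noise-free $\phi\in\mathcal L^4$, Theorem 1 of Chun, Chung and Lee (2025) states that

$$\operatorname{Var}(\hat m)\le\Big(\frac1P+\frac1Q\Big)f(n),\qquad f(n)=n^2\operatorname{Var}(h).\tag{1}$$

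We assume only that $\langle h^2\rangle<\infty$. We call an estimator *$\varepsilon$-accurate* if it lies within $\varepsilon m$ of $m$ with probability at least $3/4$.

### 2.3 Three scales of a process

Define $a,b,c>0$ by

$$a^n=\frac{\big\langle\langle h\mid x_1,\dots,x_n\rangle^2\big\rangle}{m^2},\qquad b^n=\frac{\big\langle\langle h\mid w_1,\dots,w_n\rangle^2\big\rangle}{m^2},\qquad c^{2n}=\frac{\langle h^2\rangle}{m^2}.$$

Jensen's inequality gives $1\le a\le c^2$ and $1\le b\le c^2$. When $g\in\mathcal L^2$, writing these expectations as cyclic integrals gives

$$a=\frac{\|k^2\|_n}{m^{2/n}},\qquad b=\frac{\|\tilde k^2\|_n}{m^{2/n}},\qquad c=\frac{\|g\|_{2n}}{m^{1/n}}\ge\frac{m(1)}{m^{1/n}}.\tag{2}$$

Here $k^2$ and $\tilde k^2$ are pointwise squares, which are positive semi-definite kernels. In this notation $f(n)=n^2m^2(c^{2n}-1)$. So (1) asks for $P$ and $Q$ of order $n^2(c^{2n}-1)/\varepsilon^2$.

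## 3 RELATED WORK

### 3.1 Estimators for linear models

Li, Nguyen and Woodruff (2014) used cycle products for Gaussian sketches. Kong and Valiant (2017) made them efficient by restricting to increasing cycles. They treat $d$ fully observed features that are linear in independent variables with fourth moment $\beta$, and bound the relative variance by

$$2^{12n}n^{6n}\beta^n\max\{d^{n-2}/P^n,\ d^{1/2-1/n}/P,\ 1/P\}.$$

Chu and Cortinovis (2024) and Horesh et al. (2024) sharpened this analysis for Gaussian data. These arguments depend on the linear structure and do not cover a general $\phi$ sampled on both sides. In the two-sided setting, Chun, Canatar, Chung and Lee (2025) correct the bias of the participation ratio, which involves the first two moments. To our knowledge, (1) is the best previous bound for general $\phi$ and $n$.

### 3.2 Noisy matrices and discrete distributions

Thépaut and Verzelen (2021) estimate even Schatten norms of a fixed noisy matrix at the optimal rate, with constants exponential in the order. Our lower bound for the effect of noise uses a rank-one prior, as theirs does. The exponent $1-1/n$ also governs power sums of discrete distributions (Acharya et al., 2017). One of our lower bounds adapts the Poisson moment-matching method from that area (Raskhodnikova et al., 2009; Valiant, 2011).

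### 3.3 U-statistics and cycle inequalities

Overlap counting and orthogonal decompositions of U-statistics go back to Hoeffding (1948). Le Minh et al. (2023) develop such decompositions for bipartite arrays. Our key lemma is a chessboard estimate in the sense of Fröhlich et al. (1978). It rests on the Hölder property of even cycles (see Hatami, 2010), which we apply to two partly identified copies of a cycle.

## 4 VARIANCE OF THE INCREASING-CYCLE ESTIMATOR

### 4.1 Upper bound

The factors of $h$ are the $2n$ edges of a cycle. Its vertex set $V$ consists of the first $n$ rows and the first $n$ columns. For $S\subseteq V$, give each edge a weight as follows.

| Ends of the edge that lie in $S$ | neither | row only | column only | both |
|---|---|---|---|---|
| Weight | $1$ | $\sqrt a$ | $\sqrt b$ | $c$ |

Let $W(S)$ be the product of the $2n$ weights. Choose $n$ of the $P$ rows and $n$ of the $Q$ columns uniformly at random, and let $\mathbf S$ be the set of chosen vertices of $V$. Finally, put

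$$u=n^2\Big(\frac aP+\frac bQ\Big),\qquad \theta=\frac{nc}{\sqrt{PQ}},\qquad v_1=n^2\Big(\frac{\operatorname{Var}\langle h\mid x_1\rangle}{P}+\frac{\operatorname{Var}\langle h\mid w_1\rangle}{Q}\Big).$$

**Theorem 1.** *Every process with $\langle h^2\rangle<\infty$ satisfies*

$$\operatorname{Var}(\hat m)\ \le\ m^2\big(\langle W(\mathbf S)\rangle-1\big)\ \le\ \frac1n\Big(\frac1P+\frac1Q\Big)f(n).\tag{3}$$

*The first inequality is an equality for every noise-free process of rank one. Moreover $v_1\le um^2$, and if $\theta<1$ then*

$$v_1\ \le\ \operatorname{Var}(\hat m)\ \le\ v_1+m^2\Big(e^{u/(1-\theta)}-1-u+\theta^{2n}\Big).\tag{4}$$

By (3), the new bound always improves on (1) by a factor of at least $n$. The main gain is in (4), where $c^{2n}$ is divided by $(PQ)^n$ rather than by $P$ or $Q$.

**Corollary 1.** *Let $0<\varepsilon\le1$ and define*

$$r_1=\frac{n^2a}{\varepsilon^2P},\qquad r_2=\frac{n^2b}{\varepsilon^2Q},\qquad r_3=\frac{n^2c^2}{\varepsilon^{2/n}PQ}.$$

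*If $r_1,r_2,r_3\le1/16$, then $\operatorname{Var}(\hat m)\le\varepsilon^2m^2/4$ and $\hat m$ is $\varepsilon$-accurate. In particular, it suffices that*

$$\min(P,Q)\ \ge\ \frac{16n^2}{\varepsilon^2}\Big(1+\frac{f(n)}{n^2m^2}\Big)^{1/n}.\tag{5}$$

### 4.2 A converse for every process

**Theorem 2.** *Every process with $\langle h^2\rangle<\infty$ satisfies*

$$\frac{\operatorname{Var}(\hat m)}{m^2}\ \ge\ \frac{a^n-1}{\binom Pn}+\frac{b^n-1}{\binom Qn}+\frac{c^{2n}-a^n-b^n+1}{\binom Pn\binom Qn},$$

*and all three terms are nonnegative. Hence $\operatorname{Var}(\hat m)\le m^2$ requires*

$$P\ge na/e,\qquad Q\ge nb/e,\qquad PQ\ge n^2c^2/e^2 .$$

Thus $a,b,c$ determine the matrix size needed for constant relative variance on each individual process. The conditions on $P$ and $Q$ are tight to a factor $O(n)$, and the condition on $PQ$ is tight to an absolute constant.

## 5 OPTIMALITY

### 5.1 Unbiased estimators

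On a natural family of classes, $\hat m$ is exactly minimax at every sample size. Let

$$Z_P(A)=\sum_{j=0}^n\binom nj^2\binom Pj^{-1}(A-1)^j .$$

**Theorem 3.** *Let $A,B>1$, and consider the processes with $a\le A$, $b\le B$ and $c^2\le AB$. Among estimators that are unbiased on this class, the smallest worst-case value of $\operatorname{Var}/m^2$ is $Z_P(A)Z_Q(B)-1$. It is attained by $\hat m$.*

### 5.2 Arbitrary estimators

Each condition of Corollary 1 is needed, including its dependence on $n$ and $\varepsilon$. This remains true if bias is allowed and the other two conditions hold with arbitrary slack.

**Theorem 4.** *Fix $n\ge2$, $0<\varepsilon\le1/4$, $\eta>0$ and $j\in\{1,2,3\}$. For all sufficiently large $P$ and $Q$, no estimator is $\varepsilon$-accurate on all noise-free processes with $r_j\le2500$ and $r_i\le\eta$ for $i\ne j$.*

### 5.3 Bounded features and noisy measurements

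Let $\mathcal B(D,\sigma)$ be the class of processes with

$$|\phi|\le1,\qquad g-\phi^2\le\sigma^2,\qquad m^{1/n}\ge1/D .$$

The parameter $D$ is an effective dimension. For an operator of rank $d$, Hölder's inequality allows $D=d^{1-1/n}/m(1)$.

**Theorem 5.** *Let $D\ge4$, $\sigma\ge0$ and $0<\varepsilon\le1/4$. On $\mathcal B(D,\sigma)$ we have $a,b\le D$ and $c\le(1+\sigma^2)D$. The estimator $\hat m^*$ is $\varepsilon$-accurate on this class if*

$$\min(P,Q)\ge\frac{100\,n^2D}{\varepsilon^2}\quad\text{and}\quad PQ\ge\frac{16\,\sigma^4D^2}{\varepsilon^{2/n}}.\tag{6}$$

*When $\sigma^2\le n$, the first condition alone makes $\hat m$ $\varepsilon$-accurate. Conversely, if any estimator is $\varepsilon$-accurate on this class, then*

$$\min(P,Q)\ge\frac{n^2D}{36\,\varepsilon^2}\quad\text{and}\quad PQ\ge\frac{\sigma^4D^2}{4\,\varepsilon^{2/n}}.$$

## 6 RBF AND LINEAR KERNEL OPERATORS

### 6.1 Random Fourier features

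Random Fourier features satisfy $|\phi|\le\sqrt2$ and $m(1)=1$. Chun, Chung and Lee (2025) test them in five dimensions, with Gaussian inputs of covariance $I$, kernel covariance $I/4$, and orders up to $n=7$. Their closed form for this example is

$$m(n)=\Big[\Big(\tfrac{\sqrt{17}+1}{2}\Big)^n-\Big(\tfrac{\sqrt{17}-1}{2}\Big)^n\Big]^{-5},\qquad\text{so}\quad m(7)=701^{-5}.$$

Take $n=7$ and $P=Q$. By (2), $c^{14}\ge701^{10}$, so (1) needs $P>10^{31}/\varepsilon^2$ to give $\operatorname{Var}(\hat m)\le\varepsilon^2m^2/4$. After rescaling $\phi$, Theorem 5 gives $a,b,c\le2\cdot701^{5/7}<216$. Corollary 1 then gives the same guarantee for $P\ge1.7\times10^5/\varepsilon^2$.

### 6.2 Linear features

Let $\phi(x,w)=x^\top Fw$ be noise-free, with $x,w\in\mathbb R^d$ having identity second-moment matrices. Assume $\langle(v^\top x)^4\rangle\le\beta|v|^4$ for all $v$, and likewise for $w$. The coordinates need not be independent.

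Minkowski's inequality gives $\langle|Mx|^4\rangle\le\beta\|M\|_2^4$ for every matrix $M$. Hence $\|k^2\|_2,\|\tilde k^2\|_2\le\beta m(2)$ and $\|g\|_2\le\beta m(1)$. By (2) and Hölder's inequality, $a,b\le\beta d^{1-2/n}$ and $c\le\beta d^{1-1/n}$. So $\hat m$ is $\varepsilon$-accurate once

$$\min(P,Q)\ge\frac{16\beta n^2d^{1-2/n}}{\varepsilon^2}\quad\text{and}\quad PQ\ge\frac{16\beta^2n^2d^{2-2/n}}{\varepsilon^{2/n}}.$$

## 7 DISCUSSION

The increasing-cycle estimator was designed for ease of computation, and our results show that it is also statistically optimal in a worst-case sense. Its accuracy depends on three resources: rows, columns and entries. Independent noise changes $c$ but not $a$ or $b$, so it can be offset by enlarging whichever side of the matrix is cheaper to sample.

Three questions are left open. For an individual process, a factor $O(n)$ separates the necessary and sufficient numbers of rows and columns. For $\sigma^2>n$, Theorem 5 uses $\hat m^*$, for which we give no algorithm polynomial in $n$. Finally, we have not treated noise that is correlated across entries.

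# Appendix

For $S\subseteq V$, we write $s$ and $t$ for its numbers of rows and columns.

## A Proof of the variance bound

### A.1 Conditional second moments

For a set $J$ of rows and columns, let $\Pi_J$ denote conditional expectation given the latent variables of $J$ and the noise variables in the submatrix spanned by $J$. Independence gives $\Pi_J\Pi_{J'}=\Pi_{J\cap J'}$.

For $S\subseteq V$, put $\zeta(S)=\langle(\Pi_Sh)^2\rangle$. Call the empty set, the set of rows of $V$, the set of columns of $V$, and $V$ itself the four *pure* sets. Their values of $\zeta$ are $m^2$, $m^2a^n$, $m^2b^n$ and $m^2c^{2n}$.

**Lemma 1.** *$\zeta(S)\le m^2W(S)$ for all $S\subseteq V$.*

*Proof.* For an edge $e$, let $S_e$ be the pure set that agrees with $S$ on both ends of $e$. The claim is equivalent to

$$\zeta(S)\le\prod_e\zeta(S_e)^{1/(2n)}.\tag{7}$$

Both sides are continuous in $h\in\mathcal L^2$. If $\psi$ is replaced by $\psi\mathbf 1\{|\psi|\le M\}$, the resulting cycle product tends to $h$ in $\mathcal L^2$ as $M\to\infty$, by dominated convergence. We may therefore assume that $\psi$ is bounded.

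Form $h'$ from $h$ by resampling the latent variables outside $S$ and the noise on all edges not contained in $S$. Then $\zeta(S)=\langle hh'\rangle$. In the product $hh'$, a vertex in $S$ carries one latent variable, and a vertex outside $S$ carries an independent pair.

Integrating out the noise leaves one kernel $G_e$ on each edge:

$$G_e=\begin{cases}\phi(x,w)\phi(x',w')&\text{neither end in }S,\\ \phi(x,w)\phi(x,w')&\text{only the row in }S,\\ \phi(x,w)\phi(x',w)&\text{only the column in }S,\\ g(x,w)&\text{both ends in }S.\end{cases}$$

View $G_e$ as an operator from functions of the column's variables to functions of the row's variables. Listing the edges in cyclic order gives

$$\zeta(S)=\operatorname{tr}\big(G_1G_2^*\cdots G_{2n-1}G_{2n}^*\big)\le\prod_e\|G_e\|_{2n}.$$

For the pure set $S_e$, every edge carries the same kernel $G_e$. Hence $\zeta(S_e)=\operatorname{tr}(G_eG_e^*)^n=\|G_e\|_{2n}^{2n}$, which proves (7). ∎

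### A.2 Proof of (3)

Let $I,I'$ be independent uniform choices of $n$ rows and $n$ columns. Let $h_I,h_{I'}$ be their increasing-cycle products, and put $J=I\cap I'$. For fixed $I$ and $I'$,

$$\langle h_Ih_{I'}\rangle=\langle\Pi_Jh_I\,\Pi_Jh_{I'}\rangle\le\tfrac12\langle(\Pi_Jh_I)^2\rangle+\tfrac12\langle(\Pi_Jh_{I'})^2\rangle .$$

The set of positions that $J$ occupies in $I$ has the law of $\mathbf S$, and the same holds in $I'$. Averaging over $I$ and $I'$ gives

$$\operatorname{Var}(\hat m)\le\sum_{S\ne\emptyset}\Pr(\mathbf S=S)\,\big(\zeta(S)-m^2\big).\tag{8}$$

Lemma 1 now gives the first inequality of (3).

All edge weights lie in $[1,c]$, and at most $2\min(|S|,n)$ edges meet $S$. By convexity,

$$W(S)-1\le c^{2\min(|S|,n)}-1\le\frac{|S|}{n}(c^{2n}-1).$$

Since $\langle|\mathbf S|\rangle=n^2(1/P+1/Q)$, the second inequality follows.

For a noise-free process $\phi=\phi_1(x)\phi_2(w)$, we have $h=\prod_l\phi_1(x_l)^2\phi_2(w_l)^2$. Therefore

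$$a=\frac{\langle\phi_1^4\rangle}{\langle\phi_1^2\rangle^2},\qquad b=\frac{\langle\phi_2^4\rangle}{\langle\phi_2^2\rangle^2},\qquad c^2=ab .$$

Two cycles with overlap $S$ then satisfy $\langle h_Ih_{I'}\rangle=m^2a^sb^t=m^2W(S)$, so the first inequality is an equality. ∎

### A.3 Proof of (4)

By cyclic symmetry, $\langle h\mid x_l\rangle$ is the same function of $x_l$ for every $l$. A given row belongs to a fraction $n/P$ of the cycles, so

$$\operatorname{Var}\langle\hat m\mid x_i\rangle=(n/P)^2\operatorname{Var}\langle h\mid x_1\rangle .$$

The same holds for columns. Summing over the independent latent variables, Bessel's inequality gives $\operatorname{Var}(\hat m)\ge v_1$. Lemma 1 for singletons gives $v_1\le um^2$.

For the upper bound, note that $\Pr(\mathbf S=S)\le\Pr(\mathbf S\supseteq S)\le(n/P)^s(n/Q)^t$. Put

$$\omega(S)=(n/P)^s(n/Q)^tW(S).$$

The singletons contribute at most $v_1$ to (8), and their values of $\omega$ sum to exactly $u$. Thus

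$$\operatorname{Var}(\hat m)\le v_1+m^2\Big(\sum_{S\ne\emptyset}\omega(S)-u\Big).\tag{9}$$

Split each vertex factor $n/P$ or $n/Q$ into two square roots, one for each incident edge. An edge inside $S$ now has weight $\theta$. An edge leaving $S$ has weight $\sqrt{na/P}$ or $\sqrt{nb/Q}$, according to whether its end in $S$ is a row or a column. In particular, $\omega(V)=\theta^{2n}$.

Every other nonempty $S$ splits uniquely into maximal arcs of the cycle, and $\omega(S)$ is the product of the values of $\omega$ on these arcs. There are $2n$ arcs with $L$ vertices, for $1\le L<2n$.

- For odd $L$, half of them have rows at both ends and half have columns at both ends. Their values sum to $u\theta^{L-1}$.
- For even $L$, their values sum to $2n^2\sqrt{ab/(PQ)}\,\theta^{L-1}\le u\theta^{L-1}$.

Consequently,

$$\sum_{S\ne\emptyset,V}\omega(S)\le\prod_{\text{arcs }R}(1+\omega(R))-1\le e^{u/(1-\theta)}-1 .$$

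Substituting into (9) completes the proof of Theorem 1. ∎

### A.4 Proof of Corollary 1

The hypotheses give $u\le\varepsilon^2/8$ and $\theta\le\varepsilon^{1/n}/4$. By (4),

$$\operatorname{Var}(\hat m)/m^2\le e^{\varepsilon^2/6}-1+\varepsilon^2/256<\varepsilon^2/4 .$$

Chebyshev's inequality gives $\varepsilon$-accuracy. Condition (5) reads $\min(P,Q)\ge16n^2c^2/\varepsilon^2$. Since $1\le a,b\le c^2$, it implies all three hypotheses. ∎

## B Proof of Theorem 2

### B.1 A counting lemma

Let $J\subseteq\{1,\dots,P\}$ and $S\subseteq\{1,\dots,n\}$ both have size $s$. Let $N_P(J,S)$ count the increasing $n$-tuples in $\{1,\dots,P\}$ in which the elements of $J$ occupy the positions $S$. Put

$$\Gamma_{P,s}(S,S')=\sum_{|J|=s}N_P(J,S)N_P(J,S').$$

Note that $\Gamma_{P,0}=\binom Pn^2$.

**Lemma 2.** *$\Gamma_{P,s}\succeq\binom Pn\,\mathrm{Id}$ for $0\le s\le n$.*

*Proof.* Encode $J$ by its gap lengths $y_0,\dots,y_s\ge0$, which sum to $P-s$. Encode $S$ by its gap lengths $\gamma_0,\dots,\gamma_s$, which sum to $n-s$, and encode $S'$ by $\gamma'$. Then $N_P(J,S)=\prod_j\binom{y_j}{\gamma_j}$.

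For integers $p,q\ge0$,

$$\sum_{y\ge0}\binom yp\binom yqz^y=\sum_{\kappa\ge0}\binom p\kappa\binom q\kappa\frac{z^{p+q-\kappa}}{(1-z)^{p+q+1}}.$$

Indeed, the two sides are the coefficients of $\lambda^p\mu^q$ in the two sides of

$$\frac1{1-z(1+\lambda)(1+\mu)}=\frac{1-z}{(1-z-z\lambda)(1-z-z\mu)-z\lambda\mu},$$

where the right side is expanded as a geometric series in $z\lambda\mu$.

Multiply these identities over the $s+1$ gaps and take the coefficient of $z^{P-s}$. With $|\kappa|=\sum_j\kappa_j$, this gives

$$\Gamma_{P,s}(S,S')=\sum_{\kappa_0,\dots,\kappa_s\ge0}\binom{P+|\kappa|}{2n-s}\prod_j\binom{\gamma_j}{\kappa_j}\prod_j\binom{\gamma'_j}{\kappa_j}.$$

Each $\kappa$ contributes a positive semi-definite matrix. When $|\kappa|=n-s$, the term vanishes unless $\gamma=\gamma'=\kappa$. These terms therefore sum to $\binom{P+n-s}{2n-s}\mathrm{Id}\succeq\binom Pn\mathrm{Id}$. ∎

### B.2 Orthogonal decomposition

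Define $\Delta_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\Pi_{J'}$. Since $\Pi_J\Pi_{J'}=\Pi_{J\cap J'}$, the $\Delta_J$ are mutually orthogonal projections with $\sum_{J'\subseteq J}\Delta_{J'}=\Pi_J$.

Write $h=\sum_{S\subseteq V}h_S$ with $h_S=\Delta_Sh$. If $J$ has the same shape $(s,t)$ as $S$, let $h_S[J]$ be the function $h_S$ evaluated on the variables of $J$, with rows and columns in increasing order. It lies in the range of $\Delta_J$. Expanding every cycle in this way gives

$$\binom Pn\binom Qn\hat m=\sum_J\sum_SN_P(J_{\rm row},S_{\rm row})\,N_Q(J_{\rm col},S_{\rm col})\,h_S[J].$$

Terms with different $J$ are orthogonal. For a fixed shape, the matrix $H(S,S')=\langle h_S[J]\,h_{S'}[J]\rangle$ is positive semi-definite and does not depend on $J$. That shape contributes $\operatorname{tr}[(\Gamma_{P,s}\otimes\Gamma_{Q,t})H]$ to the second moment of the sum.

By Lemma 2 and the values of $\Gamma_{P,0}$ and $\Gamma_{Q,0}$,

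$$\operatorname{Var}(\hat m)\ge\sum_{S\ne\emptyset}\binom Pn^{-\mathbf 1\{s>0\}}\binom Qn^{-\mathbf 1\{t>0\}}\langle h_S^2\rangle .$$

The sum of $\langle h_S^2\rangle$ over nonempty sets of rows is $m^2(a^n-1)$. Over nonempty sets of columns it is $m^2(b^n-1)$, and over all nonempty sets it is $m^2(c^{2n}-1)$. This proves the inequality and the nonnegativity of its terms.

If $\operatorname{Var}(\hat m)\le m^2$, it follows that $a^n\le2\binom Pn$, $b^n\le2\binom Qn$ and $c^{2n}\le2\binom Pn\binom Qn$. The stated conditions follow from $2\binom Pn\le(eP/n)^n$. ∎

## C Proof of Theorem 3

On the class, $W(S)\le A^sB^t$. The row count $s$ of $\mathbf S$ is hypergeometric, with $\langle\binom sj\rangle=\binom nj^2/\binom Pj$. Hence $\langle A^s\rangle=Z_P(A)$. The row and column counts are independent, so (3) gives $\operatorname{Var}(\hat m)/m^2\le Z_P(A)Z_Q(B)-1$.

For the converse we use the classical completeness argument (Halmos, 1946). Consider the noise-free processes $\phi(x,w)=xw$, with $x\sim\mathrm{Bernoulli}(p)$ and $w\sim\mathrm{Bernoulli}(q)$. They have $a=1/p$, $b=1/q$ and $c^2=ab$, so they belong to the class when $p\ge1/A$ and $q\ge1/B$.

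The counts $N=\sum_ix_i$ and $M=\sum_\alpha w_\alpha$ are sufficient for the latent sample, and

$$\hat m=\binom Nn\binom Mn\Big/\Big[\binom Pn\binom Qn\Big].$$

Condition any unbiased estimator on $(N,M)$. The result is an unbiased function of $(N,M)$ whose variance is no larger. The polynomials $p^i(1-p)^{P-i}q^j(1-q)^{Q-j}$ are linearly independent on any open set, so this function equals $\hat m$. At $p=1/A$ and $q=1/B$, the equality case of Theorem 1 shows that its relative variance is $Z_P(A)Z_Q(B)-1$. ∎

## D Proof of Theorem 4

We will use the following observation. Let $\varepsilon\le1/4$, and suppose two processes have moments with $m_1\ge(1+3\varepsilon)m_0$. Then $(1-\varepsilon)m_1>(1+\varepsilon)m_0$. If an estimator is $\varepsilon$-accurate on both, the two laws of $\Phi$ must have total variation distance at least $1/2$.

### D.1 Rows and columns

Take $\phi(x,w)=x$, where $x$ is Bernoulli with parameter either $p\le1/2$ or $p'=p(1+3\varepsilon/n)$. The moments are $p^n$ and $p'^n\ge(1+3\varepsilon)p^n$.

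The Kullback–Leibler divergence of the second matrix law from the first is at most

$$\frac{P(p'-p)^2}{p(1-p)}\le\frac{18Pp\varepsilon^2}{n^2}.$$

By Pinsker's inequality, the total variation distance is at most $3\varepsilon\sqrt{Pp}/n$. So $\varepsilon$-accuracy on both processes requires

$$P\ge\frac{n^2}{36\,\varepsilon^2p}.\tag{10}$$

For large $P$, choose $p=n^2/(50\varepsilon^2P)$, which violates (10). Both processes have $b=1$ and $a=c^2\le1/p$. Thus $r_1\le50$, $r_2=n^2/(\varepsilon^2Q)$ and $r_3\le50/Q$. This proves the case $j=1$, and transposing proves the case $j=2$.

### D.2 Entries

For $j=3$, we hide many small blocks in the process. The two hypotheses can be told apart only if some block is sampled at least $2n$ times.

**Matching moments.** Put $z=(2n)!/(20\cdot4^n)$. For every $\tau>0$, there are finitely supported positive measures $\mu_0,\mu_1$ on $(0,\tau]$ with

$$\int y^rd\mu_0=\int y^rd\mu_1\quad(1\le r<2n),\qquad\int y^{2n}d\mu_0\le\frac z8,\qquad\int y^{2n}d\mu_1=z.\tag{11}$$

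To construct them, take the nodes $\nu_i=i$ for $1\le i<2n$ and $\nu_{2n}=L\ge 2n$. Give $\nu_i$ the signed mass $1/\big(\nu_i\prod_{l\ne i}(\nu_i-\nu_l)\big)$. The $r$-th moment of this signed measure is a divided difference of $y^{r-1}$. It is therefore $0$ for $1\le r<2n$ and $1$ for $r=2n$.

The mass at $L$ is positive, and the other masses tend to zero as $L\to\infty$. For large $L$, the $2n$-th moment of the negative part is thus at most $1/8$ of that of the positive part. Dilating both parts and multiplying them by a common constant gives (11).

**Two priors.** Under prior $i\in\{0,1\}$, draw points $y_1,\dots,y_K$ from a Poisson point process with intensity $e^{2y}d\mu_i(y)$.

An input consists of a uniform sign $\varsigma$ and an independent label $\ell\in\{0,\dots,K\}$, where each label $\ell\ge1$ has probability $y_\ell/P$. A feature $(\varsigma',\ell')$ is defined in the same way, with probabilities $y_\ell/Q$. Set

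$$\phi=1+\sqrt{\rho PQ}\;\varsigma\varsigma'\,\mathbf 1\{\ell=\ell'\ne0\},\qquad\rho=(12\varepsilon/z)^{1/n}.$$

This requires $\sum_\ell y_\ell\le\min(P,Q)$. For fixed $\tau$, that event has probability tending to one as $P,Q\to\infty$. When it fails, put $\phi=1$.

The nonzero eigenvalues of $T_k$ are $1$ and the numbers $\rho y_\ell^2$. Hence

$$m=1+12\varepsilon Y,\qquad Y=z^{-1}\sum_\ell y_\ell^{2n}.$$

The mean of $Y$ is at most $e^{2\tau}/8$ under prior $0$, and lies in $[1,e^{2\tau}]$ under prior $1$. Its variance is at most $e^{2\tau}\tau^{2n}/z$ under both.

Call a draw *good* if $Y\le1/4$ under prior $0$, or if $3/4\le Y\le2$ under prior $1$. For small $\tau$, a draw is good with probability at least $0.95$ under each prior. Good draws have $m\le1+3\varepsilon$ and $m\ge1+9\varepsilon$ respectively, and

$$(1+\varepsilon)(1+3\varepsilon)<(1-\varepsilon)(1+9\varepsilon).\tag{12}$$

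**Good draws lie in the class.** Writing $\ell,\ell'$ for the labels of the two arguments, we have the pointwise bounds

$$k^2\le2+2\rho^2P^2y_\ell^2\,\mathbf 1\{\ell=\ell'\ne0\},\qquad\phi^2\le2+2\rho PQ\,\mathbf 1\{\ell=\ell'\ne0\}.$$

The two block kernels on the right have singular values $2\rho^2Py_\ell^3$ and $2\rho\sqrt{PQ}\,y_\ell$. Cyclic integrals of nonnegative kernels are monotone in the kernel. Using (2), the triangle inequality, $m\ge1$ and $Y\le2$, we get

$$a\le2+2\rho^2(2z)^{1/n}\tau P,\qquad b\le2+2\rho^2(2z)^{1/n}\tau Q,\qquad c\le2+2\rho(2z)^{1/(2n)}\sqrt{PQ}.$$

The numbers $\rho$ and $z$ depend only on $n$ and $\varepsilon$. Choosing $\tau$ small and then $P,Q$ large therefore gives $r_1,r_2\le\eta$. Since $z\ge(n/e)^{2n}/20$,

$$\rho(2z)^{1/(2n)}=(288\varepsilon^2/z)^{1/(2n)}\le5760^{1/4}\,e\,\varepsilon^{1/n}/n\le24\,\varepsilon^{1/n}/n .$$

For large $P,Q$ this gives $c\le50\,\varepsilon^{1/n}\sqrt{PQ}/n$, which is $r_3\le2500$.

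**The priors are hard to distinguish.** For $(p,q)\ne(0,0)$, let $N_{pq}$ count the nonzero labels carried by exactly $p$ sampled rows and $q$ sampled columns. Given these counts, rows and columns are assigned to blocks uniformly at random and have independent signs. The conditional law of $\Phi$ is then the same under both priors, so it suffices to compare the laws of the counts.

Given the points $y_\ell$, the row and column counts of the nonzero labels converge in total variation to independent $\mathrm{Poisson}(y_\ell)$ variables as $P,Q\to\infty$. By dominated convergence, this persists after averaging over the points. By the Poisson marking theorem, the limiting $N_{pq}$ are independent Poisson variables with means

$$\int\frac{y^{p+q}}{p!\,q!}\,d\mu_i(y).$$

By (11), these means agree under the two priors when $p+q<2n$. Under either prior, and for small $\tau$, the remaining means sum to

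$$\int\sum_{r\ge2n}\frac{(2y)^r}{r!}\,d\mu_i\le\frac{e^{2\tau}4^nz}{(2n)!}\le0.1 .$$

So all the remaining counts vanish with probability at least $0.9$. The two mixture laws of $\Phi$ are therefore within $0.1+o(1)$ in total variation.

Suppose an estimator were $\varepsilon$-accurate on the class. By (12), it would exceed $(1+\varepsilon)(1+3\varepsilon)$ with probability at most $0.3+o(1)$ under prior $0$, and at least $0.7-o(1)$ under prior $1$. This is a contradiction for large $P$ and $Q$. ∎

## E Proof of Theorem 5

### E.1 The three scales

Let $M_w$ be multiplication by $\phi(\cdot,w)$, which is a contraction. In each factor $k(x_l,x_{l+1})^2$, write one copy of $k$ as an expectation over $w_l$. Hölder's inequality gives

$$m^2a^n=\Big\langle\operatorname{tr}\prod_{l=1}^n\big(M_{w_l}T_kM_{w_l}\big)\Big\rangle\le\|T_k\|_n^n=m .$$

Thus $a\le m^{-1/n}\le D$, and likewise $b\le D$. Also $\|g\|_{2n}\le\|g\|_2\le1+\sigma^2$, so $c\le(1+\sigma^2)D$.

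If $\sigma^2\le n$, then $c\le2nD$. The first condition of (6) then implies the hypotheses of Corollary 1, which proves the claim about $\hat m$.

### E.2 The estimator $\hat m^*$

We count shared paths, as is usual in second-moment calculations for self-avoiding walks (for example, Hopkins and Steurer, 2017).

Suppose two cycles share the vertex set $S$ and the edge set $E$. Repeat Appendices A.1 and A.2, conditioning only on the latent variables of $S$ and the noise on $E$. An edge inside $S$ but outside $E$ now carries the kernel $\phi^2$, so its weight is at most $D$. An edge of $E$ has weight at most $(1+\sigma^2)D$, and an edge leaving $S$ has weight at most $\sqrt D$. The product of the weights is thus at most $D^{|S|}(1+\sigma^2)^{|E|}$.

Fix one cycle $C$, and let $C'$ be uniformly random. Expanding $(1+\sigma^2)^{|E|}$ over subsets of $E$ gives

$$\frac{\langle(\hat m^*)^2\rangle}{m^2}\le\sum_{H\subseteq C}D^{|V(H)|}\sigma^{2|E(H)|}\Pr(H\subseteq C').$$

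Here $H$ ranges over subgraphs of $C$, with isolated vertices allowed. The empty subgraph contributes $1$.

Put $P'=P-n+1$, $Q'=Q-n+1$ and $\theta_*=D\sigma^2/\sqrt{P'Q'}$. Each component of $H$ can be placed among the positions of $C'$ in at most $2n$ ways. So if $H$ has $j$ components, $s$ rows and $t$ columns, then

$$\Pr(H\subseteq C')\le(2n)^jP'^{-s}Q'^{-t}.$$

The whole cycle contributes at most $2n\theta_*^{2n}$. Every other $H$ is a disjoint union of paths, and the bound on its contribution factors over these paths. As in Appendix A.3, the factors of the $2n$ paths with $L$ vertices sum to at most $2n^2D(1/P'+1/Q')\theta_*^{L-1}$. For $\theta_*<1$, it follows that

$$\frac{\operatorname{Var}(\hat m^*)}{m^2}\le\exp\Big(\frac{2n^2D}{1-\theta_*}\Big(\frac1{P'}+\frac1{Q'}\Big)\Big)-1+2n\theta_*^{2n}.$$

Under (6), we have $P'\ge0.99P$, $Q'\ge0.99Q$ and $\theta_*\le\varepsilon^{1/n}/3$. The right side is then at most $e^{\varepsilon^2/16}-1+\varepsilon^2/20<\varepsilon^2/4$. Chebyshev's inequality gives $\varepsilon$-accuracy.

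### E.3 Lower bounds

The two processes of Appendix D.1 with $p=1/D$ lie in $\mathcal B(D,\sigma)$. Inequality (10) and its transpose give the bound on $\min(P,Q)$.

For the bound on $PQ$, assume $\sigma>0$ and use additive $\mathcal N(0,\sigma^2)$ noise. Let $x$ and $w$ be uniform signs, let $\lambda=(3\varepsilon)^{1/n}$, and take

$$\phi_0=D^{-1/2},\qquad\phi_1=D^{-1/2}\big(1+\sqrt\lambda\,xw\big).$$

Both processes lie in the class because $D\ge4$. Their moments are $D^{-n}$ and $(1+3\varepsilon)D^{-n}$.

Put $\beta=\lambda/(D\sigma^2)$. Let $U$ and $U'$ be independent sums of $P$ and $Q$ uniform signs, and let $Z$ be an independent standard normal variable. Integrating the squared Gaussian likelihood ratio, and using $\cosh y\le e^{y^2/2}$ twice, gives for $\beta^2PQ<1$

$$1+\chi^2=\langle e^{\beta UU'}\rangle\le\langle e^{\beta^2QU^2/2}\rangle=\langle e^{\beta\sqrt Q\,ZU}\rangle\le\langle e^{\beta^2PQZ^2/2}\rangle=(1-\beta^2PQ)^{-1/2}.$$

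If $\beta^2PQ<3/4$, then $\chi^2<1$, and the total variation distance is at most $\tfrac12\sqrt{\chi^2}<1/2$. By the observation at the start of Appendix D, $\varepsilon$-accuracy therefore requires

$$PQ\ge\frac{3\sigma^4D^2}{4\lambda^2}\ge\frac{\sigma^4D^2}{4\,\varepsilon^{2/n}}.\qquad∎$$
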